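# The Number of Linear Solves Needed to Recover Random Block Sparse Signals From Gaussian Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract** Stagewise pursuits such as StOMP and mBlock-StOMP appear to recover sparse signals with a handful of least-squares solves. We determine how many are needed, up to an additive constant. The $n\times N$ matrix is Gaussian, $n/N$ tends to a constant below one, and the signal has i.i.d. blocks of length $d$. An algorithm has unlimited computing power, but reaches the matrix only through matched filtering and exact linear solves, with arbitrary weights and conditioning. Suppose that $n/N$ exceeds both the signal density and the Bayes message passing threshold. Then the optimal number of stages is $\log\log N/\log(1+d/2)+O(1)$ for Gaussian nonzero blocks and $\log^*N+O(1)$ for $\pm1$ blocks. For every block law of finite variance, $S$ stages reach mean squared error $S^{-(1-o(1))S}$, down to order $1/N$, and for some law this rate is optimal. The upper bounds allow noiseless measurements. The lower bounds concern errors above $N^{-1/20}$. They require either Gaussian noise, which may be as small as $\exp(-\sqrt N)$, or measurements rounded to at most $\sqrt N$ binary places.

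**Key words** Block sparse, compressed sensing, stagewise pursuit, least squares, oracle complexity

## 1 Introduction

A basic task in compressed sensing is to find $x\in\mathbb R^N$ from
$$y=\Phi x+\sigma w,\qquad \Phi\in\mathbb R^{n\times N},\quad n<N,\tag{1}$$
where the noise $\sigma w$ is zero or very small. In the block sparse case, $x$ consists of $M=N/d$ blocks $x[1],\dots,x[M]\in\mathbb R^d$, many of which vanish.

Stagewise algorithms were designed to solve (1) with very few least-squares problems. StOMP [1] runs a fixed number of stages, and Block-StOMP [2] adapts it to blocks. Huang and Zhou [3] add a pruning step, and their mBlock-StOMP reaches machine precision after three iterations in an example. This raises the question of how few stages can suffice, and how much any cleverer rule for selecting, pruning or reweighting could save.

Under restricted isometry assumptions, CoSaMP [4], subspace pursuit [5] and hard thresholding pursuit [6], [7] converge geometrically. For $k$ nonzero entries, the known iteration bounds for exact recovery are $O(\log k)$ when the magnitudes are equal and $O(k)$ in general. Nonconvex iteratively reweighted least squares (IRLS) converges superlinearly once the error is below the smallest nonzero entry [8]. For phase retrieval and mixtures of regressions, a superlinear order $3/2$ is proved in [9] for alternating minimization with fresh samples.

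The closest lower bounds cover a fixed number of first-order iterations [10], [11] or one convex program [12]. They do not count exact solves, and a single solve can cost a linear number of matrix-vector products [13]. We know of no earlier lower bound, growing with $N$, on the number of adaptive linear solves in sparse recovery.

This paper makes three contributions, for Gaussian matrices and i.i.d. blocks, under the sampling and noise conditions of Section 3.

1) The number of stages needed for exact recovery is found within an additive constant, for two classes of signals that contain the two block distributions used in [3].

2) The lower bound applies to arbitrary weighted linear systems, including indefinite and ill-conditioned ones. It therefore also covers IRLS and interior-point steps.

3) Pruned least squares is shown to converge factorially fast for every block law of finite variance. No faster rate holds for all laws.

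The lower bound builds on Gaussian conditioning [14], [15] and on change of measure for query algorithms [16]. A solve destroys conditional Gaussianity, but we show that it does so only through a polynomial of low degree in rank-one directions.

Section 2 describes the model and the algorithm. Section 3 states the theorems, Section 4 evaluates them, and Section 5 concludes. The main proofs are in the Appendix.

Norms are Euclidean or operator norms. $P_V$ is the orthogonal projection onto $V$, and $P_V^\perp=I-P_V$. Put $\mathrm{tow}(0)=1$, $\mathrm{tow}(s+1)=\exp(\mathrm{tow}(s))$ and $\log^*N=\min\{s:\mathrm{tow}(s)\ge N\}$. The positive constants $c,C$ do not depend on $N$ or on the stage. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

## 2 Stagewise Algorithms

### 2.1 Review and General Model

The entries of $\Phi$ are i.i.d. $\mathcal N(0,1/n)$, $w\sim\mathcal N(0,I_n)$, $d$ is fixed, and $n/N\to\delta\in(0,1)$. The blocks of $x$ are independent copies of
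$$X\sim\pi=(1-\varepsilon)\,\mathrm{Dirac}_0+\varepsilon\nu,\qquad 0<\varepsilon<1,$$
where $\nu(\{0\})=0$ and $\nu$ has a finite second moment. The objects $\Phi,w,x$ are independent. We write $T$ for the set of nonzero blocks and $\mathrm{MSE}(\hat x)=\|\hat x-x\|^2/N$. The model of [3] differs in that its columns are normalized and $|T|$ is fixed.

An iteration of mBlock-StOMP correlates the residual with all blocks and thresholds the result. It then solves one least-squares problem to prune the selection and another to update the residual. We allow much more.

**Definition 1:** An algorithm knows $y$ and the model parameters, and may perform any measurable, randomized computation. It accesses $\Phi$ through two kinds of adaptive calls.

- A *matched filtering* returns $\Phi^Tb$ for a chosen $b$.
- A *solve* specifies square matrices $A_1,\dots,A_4$ and vectors $a,b$. It returns $z,u,\Phi z,\Phi^Tu$, where
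$$A_1z+A_2\Phi^Tu=a,\qquad A_3u+A_4\Phi z=b,\qquad z\in\mathbb R^N,\ u\in\mathbb R^n.\tag{2}$$
If the system is singular, it returns nothing.

A *stage* consists of at most $q$ matched filterings, where $q\ge1$, followed by one solve.

Least squares on columns $I$ and rows $J$ is the system $P_{I^c}z+P_I\Phi^Tu=0$, $u+P_J\Phi z=P_Jy$. An IRLS step is $z=\Omega\Phi^Tu$, $\Phi z=y$, for a weight matrix $\Omega$. Interior-point normal equations $\Phi\Omega\Phi^Tu=b$ have the same form. A *product* $\Phi a$ is the solve $z=a$, $u=0$. One iteration of mBlock-StOMP takes two stages.

### 2.2 A Pruned Stagewise Algorithm

With $Z\sim\mathcal N(0,I_d)$ independent of $X$, define the Bayes message passing threshold
$$\delta_*=\sup_{t>0}\frac{E\|X-E[X\mid X+tZ]\|^2}{d\,t^2}.$$
It is at most the minimax risk of block soft thresholding, which is less than one and which [17] relates to the phase transition of $\ell_2/\ell_1$ minimization.

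Table I is a threshold version of hard thresholding pursuit [6], started by approximate message passing (AMP). Version B uses the familiar device of reserving fresh rows for each iteration. The thresholds depend on the model parameters and are given in Appendix B.

**TABLE I. PRUNED STAGEWISE ALGORITHM**

> **Start:** Obtain $z^0$ from a bounded number of AMP iterations on the rows $J_0$. For $s=1,2,\dots$, do the following.
>
> **Step 1: Matched Filtering.** $c^s=z^{s-1}+(n/n_s)\,\Phi^TP_{J_s}(y-\Phi z^{s-1})$.
>
> **Step 2: Selection and Pruning.** $I_s=\{j:\|c^s[j]\|>r_s\}$.
>
> **Step 3: Projection.** $z^s$ is the least-squares fit to $y$ on the rows $J_0$ and the blocks $I_s$.
>
> **Version A:** Every $J_s$ is the full row set, $n_s=n-d|I_{s-1}|$, and $c^1=z^0$.
>
> **Version B:** The sets $J_0,J_1,\dots$ are disjoint, and $n_s=|J_s|=\lfloor(n-|J_0|)/(2s^2)\rfloor$.

Each iteration, including each AMP iteration, is one stage with $q=1$.

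## 3 Theoretical Analysis

Two classes of block laws are singled out.

- **(P)** $\nu$ has a density that lies between two positive multiples of $\|v\|^{\alpha-d}$ for $v$ near the origin, where $\alpha>0$. Put $\kappa=1+\alpha/2$ and $S_N=\log\log N/\log\kappa$. Gaussian blocks have $\alpha=d$.
- **(S)** $\nu$ vanishes near the origin and its support spans $\mathbb R^d$. Put $\alpha=\infty$ and $S_N=\log^*N$. Uniform $\pm1$ blocks belong to this class.

### 3.1 Main Results

**Theorem 1:** (optimal number of stages) Assume (P) or (S), $\max\{\varepsilon,\delta_*\}<\delta<1$, and $\exp(-\sqrt N)\le\sigma\le N^{-2-2/\alpha}$. For each fixed $q$ there is a constant $C$ such that:

1) W.h.p., Version B finds $T$ and attains $\mathrm{MSE}\le C\sigma^2$ within $S_N+C$ stages.

2) W.h.p., any algorithm with at most $S_N-C$ stages fails to find $T$ and has $\mathrm{MSE}\ge N^{-1/20}$.

The next theorem bounds the progress of every single stage. Let
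$$\Gamma(r)=\lambda_{\min}\big(E[XX^T1_{\{\|X\|\le r\}}]\big).$$

**Theorem 2:** (limit for all algorithms) Let $0<\delta<1$ and $\exp(-\sqrt N)\le\sigma\le N^{-2}$, and let the support of $\nu$ span $\mathbb R^d$. There is $c\in(0,1)$, depending only on $\pi$ and $\delta$, with the following property. Put $e_0=c$ and
$$e_{s+1}=\exp\big(-1/(c\,e_s)\big).\tag{3}$$
If $\nu$ has a density, one may instead put
$$e_{s+1}=c\,\Gamma\big(c^q\sqrt{e_s}\big),\tag{4}$$
and then each stage may also contain $q$ products before its solve. If $1\le qS\le\log^2N$ and $e_{S+1}\ge N^{-1/20}$, any algorithm with $S$ stages has $\mathrm{MSE}\ge e_{S+1}$ w.h.p.

**Theorem 3:** (performance of the algorithm) Let $\max\{\varepsilon,\delta_*\}<\delta<1$. There is $C$ such that the following hold w.h.p. for any $S=S(N)\ge C$.

1) For every $\nu$ and $0\le\sigma\le N^{-2}$, Version A attains, within $S$ stages,
$$\mathrm{MSE}\le\max\{(C\log S/S)^S,\ C/N\}.$$

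2) Assume (P) or (S), and $0\le\sigma\le N^{-2-2/\alpha}$. Within $S$ stages, Version B attains
$$\mathrm{MSE}\le\max\{\exp(-\kappa^{S-C}),N^{-1/3}\}\quad\text{or}\quad \mathrm{MSE}\le\max\{1/\mathrm{tow}(S-C),N^{-1/3}\},$$
respectively. Within $S_N+C$ stages it finds $T$ and attains $\mathrm{MSE}\le C\sigma^2$. In particular, it returns $x$ exactly when $\sigma=0$.

Theorems 2 and 3 are proved in Appendices A and B. Theorem 1 is deduced from them in Section 4.1.

### 3.2 The Role of the Noise

The lower bounds also hold for noiseless measurements rounded to $b\le\sqrt N$ binary places. Indeed, take $\sigma=\exp(-\sqrt N)$. Given a typical $x$, the entries of $\Phi x$ are Gaussian with variance of order one. Since $N^2\sigma2^b\to0$, the vectors $\Phi x$ and $\Phi x+\sigma w$ have the same rounding w.h.p.

Some restriction on precision is necessary in Theorem 2. For $\pm1$ blocks and $\sigma=0$, a nonzero $x$ is almost surely the only possible signal satisfying $\langle\Phi^Ty,x\rangle=\|y\|^2$. One matched filtering and an exhaustive search would then find it.

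## 4 Performance Analysis

### 4.1 Error as a Function of the Number of Stages

Fix $q$ and write $L_s=\log(1/e_s)$.

Under (P), $\Gamma(r)\ge cr^{2+\alpha}$ for small $r$. Then (4) gives $L_{s+1}\le\kappa L_s+C$, so $L_s\le C\kappa^s$.

Under (S), put $Y_s=2/(ce_s)$. By (3), $Y_{s+1}=(2/c)\exp(Y_s/2)\le\exp(Y_s)$, so $1/e_s\le\mathrm{tow}(s+C)$.

Finally, let $\nu_{\rm slow}$ have density proportional to $\|v\|^{-d}/(l\log^2l)$ on the set where $l=\log(1/\|v\|)\ge3$. Then (4) gives $L_{s+1}\le L_s+\log L_s+2\log\log L_s+C$. This yields successively $L_s=O(s^2)$, $L_s=O(s\log s)$, and $L_s\le s\log s+O(s\log\log s)$.

Comparison with Theorem 3 gives Table II. It holds under the assumptions of both theorems, for $S\ge C$, as long as the lower bound is at least $N^{-1/20}$.

**TABLE II. OPTIMAL ERROR AFTER $S$ STAGES**

| Block law | Optimal MSE |
|---|---|
| Class (S) | $1/\mathrm{tow}(S+O(1))$ |
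| Class (P) | $\exp(-\Theta(\kappa^S))$ |
| $\nu_{\rm slow}$ (no law is slower) | $S^{-(1+o(1))S}$ as $S\to\infty$ |

*Proof of Theorem 1:* Part 1 is contained in Theorem 3. If $S\le S_N-C$ with $C$ large, the estimates above give $e_{S+2}\ge N^{-1/20}$. Theorem 2 then gives the error bound, even after one additional stage. If $T$ had been found, that stage could perform least squares on $T$. By Lemma 6 this would reach $\mathrm{MSE}\le C\sigma^2<N^{-1/20}$. Hence $T$ is found with vanishing probability. ■

### 4.2 Comparison With Other Recovery Algorithms

Under the assumptions of Theorem 1, no fixed number of iterations of StOMP, mBlock-StOMP, CoSaMP or IRLS gives exact recovery as $N\to\infty$. The required number grows very slowly, however, which is consistent with the short runs reported in [1] and [3].

Solves give an exponential saving in class (P). If $\nu$ has a density, Proposition 1(iii) below shows that $t$ calls consisting only of products and matched filterings leave $\mathrm{MSE}\ge c^{t+2}$, as long as this exceeds $N^{-1/20}$. First-order methods therefore need $\Omega(\log N)$ iterations.

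By contrast, general weights save at most a constant number of stages over plain least squares on a pruned support, in both classes of Theorem 1.

## 5 Conclusions

For Gaussian matrices above the stated threshold, the speed of optimal stagewise recovery is governed by the small nonzero blocks. This gives matching bounds on the number of stages in classes (P) and (S), and a sharp factorial rate over all fixed block laws.

We have not proved the lower bound for $\sigma=0$ with infinitely precise measurements and continuous block laws. Nor have we treated other matrix ensembles or estimated the additive constants.

## Appendix

### A. Proof of Theorem 2

Fix the random seed of the algorithm. Give it $\Phi^Ty$ at the start and $\Phi^T\Phi z$ after every solve, as extra matched filterings. A matched filtering is regarded as a solve with $z=0$ and $u=b$. Let $D=O(\log^2N)$ be twice a bound on the total number of calls.

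Consider the moment just before one of the original calls. The *transcript* $\tau$ consists of $y$ and all answers so far. Let $V$ and $U$ be the spans of the earlier vectors $z$ and $u$. The extra calls ensure that $y\in U$ and $\Phi V\subset U$. Hence
$$\Phi=P_U\Phi+G,\qquad G\in\mathbb M=\{G:P_UG=0,\ GP_V=0\},$$
and $P_U\Phi$ is determined by $\tau$. Put $\gamma(x)=\|P_V^\perp x\|$. For a large constant $C_0$, the event
$$\mathcal R=\{\|\Phi\|\le C_0,\ \|x\|^2\le C_0N,\ \|w\|\le2\sqrt n\}$$
holds w.h.p. With $z$ the vector returned by the next call, define
$$\mathcal B=\mathcal R\cap\{\gamma(x)^2\ge eN,\ \ \mathrm{dist}(x,V+\mathrm{span}\,z)^2<e'N\}.$$

**Proposition 1:** Let $N^{-1/20}\le e'\le e\le1$. For suitable $c,C$ and large $N$, $P(\mathcal B)\le\exp(-\sqrt N)$ in each of these cases:

(i) $e'\le\exp(-C/e)$;

(ii) $\nu$ has a density and $e'\le c\,\Gamma(c\sqrt e)$;

(iii) $\nu$ has a density, the call is a product, and $e'\le ce$.

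Theorem 2 follows from this. Initially $\gamma(x)^2=\|x\|^2\ge cN$ w.h.p., and matched filterings do not change $V$. Append a last stage that computes $\Phi\hat x$, so that finally $\hat x\in V$. Apply Proposition 1 to each product and solve, take a union bound, and decrease $c$.

To prove the proposition, temporarily give $y$ Lebesgue measure, independently of the Gaussian matrix $\Phi$. Let $\Lambda$ be the resulting measure on transcripts, and let $Q_\tau$ be the conditional law of $G$. If $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2I_n)$ density, the true law of $(x,\tau,G)$ is
$$\varphi_\sigma(y-\Phi x)\,\pi^{\otimes M}(dx)\,\Lambda(d\tau)\,Q_\tau(dG).\tag{5}$$
The same formula, with the same $\Lambda$ and $Q_\tau$, holds for any other prior and any positive noise level.

**Lemma 1:** For almost every $\tau$, $Q_\tau$ has a density $|p|$ with respect to the Gaussian measure of variance $1/n$ on $\mathbb M$. Here $p$ is a polynomial of degree at most $D$ on every line whose direction has rank one.

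*Proof:* Let $\mathfrak A$ be the affine space of matrices consistent with the earlier answers. We show that one call disintegrates Lebesgue measure on $\mathfrak A$ into measures on smaller affine spaces with densities $|p_1|$, where $p_1$ has degree at most two on rank-one lines. Multiplying these factors and the Gaussian density proves the lemma.

If the determinant of (2) vanishes identically on $\mathfrak A$, the call reveals nothing. Otherwise the answer is a rational function on $\mathfrak A$. Each of $P_V^\perp z$ and $P_U^\perp u$ is then identically zero or nonzero almost everywhere. Let $\bar z,\bar u$ be their normalizations, taken as zero in the first case. They are smooth on an open set $O\subset\mathfrak A$ of full measure on which (2) is nonsingular. By uniqueness of the solution, $\Phi,\Phi'\in O$ give the same answer exactly when
$$\Phi'-\Phi\in\mathbb F_\Phi=\{K\in\mathbb M:K\bar z=0,\ K^T\bar u=0\}.$$

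Fix $\Phi_*\in O$. For $\Psi$ near $\Phi_*$ in the slice of $\mathfrak A$ orthogonal to $\mathbb F_{\Phi_*}$, and for $H\in\mathbb F_{\Phi_*}$, consider
$$(\Psi,H)\mapsto\Psi+K,\qquad K=(I-\bar u\bar u^T)H(I-\bar z\bar z^T),$$
with $\bar z,\bar u$ evaluated at $\Psi$. In a small neighborhood, $H\mapsto K$ is an isomorphism onto $\mathbb F_\Psi$, and $\mathbb F_\Psi$ is transversal to the slice. The map is therefore injective on the preimage of $O$. Its image in $O$ consists of whole level sets of the answer, indexed by $\Psi$, and contains a neighborhood of $\Phi_*$. Countably many such charts cover $O$, so it suffices to compute the Jacobian.

Differentiate $K\bar z=0$ and $K^T\bar u=0$ in a direction $\dot\Psi$. Up to a factor depending only on $\Psi$, the Jacobian is the determinant of
$$\dot\Psi\mapsto\big(\dot\Psi\bar z-K\dot{\bar z},\ \dot\Psi^T\bar u-K^T\dot{\bar u}\big),$$
where the pair represents an element of $\mathbb M/\mathbb F_\Psi$. This map is affine in $K$, and a rank-one change of $K$ changes it by rank at most two. Its determinant thus has degree at most two on rank-one lines. ■

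**Lemma 2:** Let $f$ be a polynomial of degree at most $D$ on $\mathbb R^m$, $2\le m\le N$, and let $g$ be standard Gaussian. For every event $\mathcal S$, point $v$ and $t\in[1/N,1]$,
$$E[|f(g)|1_{\mathcal S}]\le(9N)^{D/2}P(\mathcal S)^{1-1/N}E|f(g)|,\tag{6}$$
$$|f(v)|\le2(9m+9\|v\|^2)^{D/2}E|f(g)|,\tag{7}$$
$$E|f(g)|\le N^{O(D)}E|f(tg)|.\tag{8}$$

*Proof:* Gaussian hypercontractivity [18] states that $\|f\|_r\le(r-1)^{D/2}\|f\|_2$ for $r\ge2$. With $r=4$ and Hölder's inequality it gives $\|f\|_2\le3^D\|f\|_1$. With $r=N$ it then gives (6).

Expand $f$ in Hermite polynomials. Cauchy–Schwarz and Mehler's formula give, for $0<\varrho\le1/2$,
$$f(v)^2\le\|f\|_2^2\,\varrho^{-D}(1-\varrho^2)^{-m/2}\exp(\varrho\|v\|^2).$$
Taking $\varrho=1/(m+\|v\|^2)$ proves (7). For (8), apply (7) to $f(t\,\cdot)$ at $v=g/t$ and average. ■

Let $\ell_\sigma(x)$ be the average of $\varphi_\sigma(y-\Phi x)$ over a purely Gaussian $G\in\mathbb M$. With $j=\dim U$, and up to the Gaussian normalizing constant that depends only on $n$,
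$$\ell_\sigma(x)=\sigma^{-j}\Big(\sigma^2+\frac{\gamma(x)^2}{n}\Big)^{-(n-j)/2}\exp\Big(-\frac{\|y-P_U\Phi x\|^2}{2\sigma^2}\Big).\tag{9}$$

The next lemma says that a solve can do well only if $x$ is nearly orthogonal to a large subspace chosen without reference to $x$.

**Lemma 3:** There are subspaces $\mathcal E(\tau,H)\subset\mathbb R^N$, $H\in\mathbb M$, such that
$$\int1_{\mathcal B}\,\varphi_\sigma(y-\Phi x)\,Q_\tau(dG)\le N^{O(D)}\ell_\sigma(x)F_\tau(x),$$
where
$$F_\tau(x)=Q_\tau\{H:\|P_{\mathcal E(\tau,H)}x\|\le2\sqrt{e'N}\}.$$
With $Q_\tau$-probability at least $1-\exp(-N)$, $\dim\mathcal E\ge(1-\delta)N/3$. For a product $\Phi a$, one may take $\mathcal E=(V+\mathrm{span}\,a)^\perp$.

*Proof:* A call that returns nothing cannot cause $\mathcal B$. For a product, only Step 3 is needed.

*Step 1: The subspace.* Nonsingularity of (2) implies $\mathrm{rank}[A_1,A_2]=N$. It also implies $\dim\ker A_1\le n$, since otherwise $\ker A_1\cap\ker\Phi\ne\{0\}$. After multiplying the first equation by an invertible matrix, we may assume
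$$A_1A_1^T=\mathrm{diag}(\lambda_1,\dots,\lambda_N)=I-A_2A_2^T,\qquad\lambda_1\le\dots\le\lambda_N.$$
Put $m=\lfloor(n+N)/2\rfloor$, so that $\lambda_m>0$. The space
$$W_0=\mathrm{span}\,a+A_1V+A_2V+A_2\Phi^TU$$
is determined by $\tau$ and has dimension $O(D)$. Let $\mathcal K_0$ and $\mathcal K_1$ consist of the vectors in $W_0^\perp$ supported on the first $m$ and the last $N-m$ coordinates, respectively.

If $\lambda_m=1$, then $A_2^T$ vanishes on $\mathcal K_1$. In this case put $\mathcal K=\mathcal K_1$ and call every $H$ good.

Otherwise put $\theta=\sqrt{\lambda_m/(1-\lambda_m)}$. Then $\|A_1^Tk\|\le\theta\|A_2^Tk\|$ on $\mathcal K_0$, and the reverse inequality holds on $\mathcal K_1$. The space $\mathcal E_0=A_2^T\mathcal K_0\subset V^\perp$ has dimension at least $n+(1-\delta)N/3$. Call $H$ good if
$$\|H\|\le C_1,\qquad\|P_{\mathcal E_0}H^Tv\|\ge\|v\|/C_1\quad\text{for all }v\in U^\perp.$$

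For large $C_1$, $H$ is good with $Q_\tau$-probability at least $1-\exp(-N)$. To see this, fix a unit $v\in U^\perp$. By Lemma 1 and (6), an event that depends only on $H^Tv$ and has Gaussian probability $P$ has $Q_\tau$-probability at most $(9N)^{D/2}P^{1-1/N}$. The Gaussian probability of $\|H^Tv\|>C$ is at most $\exp(-4N)$ for large $C$. A $1/2$-net of size $5^n$ thus gives $\|H\|\le2C$. The Gaussian probability of $\|P_{\mathcal E_0}H^Tv\|\le2t$ is at most $(C't)^{\dim\mathcal E_0}$. A net of mesh $t/(2C)$ has at most $(6C/t)^n$ points. Since $\dim\mathcal E_0-n\ge(1-\delta)N/3$, a small constant $t$ completes the argument.

For good $H$ there is a linear map $k_0:U^\perp\to\mathcal K_0$ with $HA_2^Tk_0(v)=v$ and $\|A_2^Tk_0(v)\|\le C_1\|v\|$. Put
$$\mathcal K=\{k_1-k_0(HA_2^Tk_1):k_1\in\mathcal K_1\}.$$
The rows of $A_1$ are orthogonal, so each such $k$ has $\|A_1^Tk\|\ge\|A_1^Tk_1\|$. Consequently
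$$HA_2^Tk=0,\qquad\theta\|A_2^Tk\|\le(1+C_1^2)\|A_1^Tk\|\qquad(k\in\mathcal K).\tag{10}$$
In both cases define $\mathcal E=A_1^T\mathcal K$ for good $H$. This space is orthogonal to $V$ and has dimension $\dim\mathcal K_1\ge(1-\delta)N/3$. For other $H$ put $\mathcal E=\{0\}$.

*Step 2: Replacing one direction of $G$.* Put $\bar x=P_V^\perp x/\gamma(x)$ and write $G=G'+g_*\bar x^T$ with $G'\bar x=0$. Suppose that $\mathcal B$ occurs. Since $Gx=-\sigma P_U^\perp w$, we have $\|g_*\|\le2\sigma/\sqrt e\le1/N$. Let $H=G'+g\bar x^T$, where $g\in U^\perp$ satisfies
$$|\langle g,P_U^\perp u\rangle|\le N^{-1/4}\|P_U^\perp u\|.\tag{11}$$
We claim that $\|P_{\mathcal E(\tau,H)}x\|\le2\sqrt{e'N}$. We may assume that $H$ is good.

Choose $t\in\mathbb R$ and a vector $\eta$ with $\gamma(x)\bar x+\eta\in tz+V$ and $\|\eta\|\le\sqrt{e'N}\le\gamma(x)$. Put $u'=tP_U^\perp u$. The first equation of (2) gives $A_1(\gamma(x)\bar x+\eta)+A_2G^Tu'\in W_0$. Thus, for $k\perp W_0$,
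$$\langle A_1^Tk,\gamma(x)\bar x+\eta\rangle+\langle HA_2^Tk,u'\rangle+\omega\langle A_2^Tk,\bar x\rangle=0,\tag{12}$$
where $\omega=\langle g_*-g,u'\rangle$ satisfies $|\omega|\le2N^{-1/4}\|u'\|$.

If $\lambda_m=1$, (12) gives $\|P_{\mathcal E}x\|\le\|\eta\|$ at once. Otherwise, taking $k=k_0(u')$ gives
$$\|u'\|^2\le2C_1\theta\gamma(x)\|u'\|+2C_1N^{-1/4}\|u'\|^2,$$
so $\|u'\|\le4C_1\theta\gamma(x)$. For $k\in\mathcal K$, (10) and (12) now yield
$$|\langle A_1^Tk,x\rangle|\le\|A_1^Tk\|\big(\|\eta\|+CN^{-1/4}\gamma(x)\big).$$
The scale $\theta$ has cancelled. Since $\gamma(x)\le\sqrt{C_0N}$ and $e'\ge N^{-1/20}$, the claim follows.

*Step 3: Integration.* Take $g\sim\mathcal N(0,P_U^\perp/n)$. Condition (11) fails with probability at most $2\exp(-c\sqrt N)$. By (6), its failure accounts for at most half of $E_g|p(H)|$. By (7) and $\|g_*\|\le1/N$, we have $|p(G)|\le N^{O(D)}E_g|p(H)|$ on $\mathcal B$. Therefore
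$$1_{\mathcal B}|p(G)|\le N^{O(D)}E_g\Big[|p(H)|\,1\{\|P_{\mathcal E(\tau,H)}x\|\le2\sqrt{e'N}\}\Big].$$
The right side does not depend on $g_*$, while $\varphi_\sigma(y-\Phi x)$ does not depend on $G'$. Multiply by the latter and integrate over the independent Gaussian variables $g_*$ and $G'$. The two integrals are $\ell_\sigma(x)$ and $F_\tau(x)$. ■

Next let $\sqrt e\le\rho\le C$, and partition $\mathbb R^d$ into countably many cells of diameter at most $\rho$. Condition on the cell of every block, and let $\pi^\circ$ be the resulting product law of $x$. Fix $\zeta>0$. Call a product probability measure $\mu\ll\pi^\circ$ a *mild tilt* if all but $\zeta M$ of its factors have density at least $\exp(-C_\zeta\rho^2/e)$ relative to those of $\pi^\circ$.

**Lemma 4:** For a sufficiently large constant $C_\zeta$,
$$\iint\ell_\sigma(x)F_\tau(x)\,\pi^\circ(dx)\Lambda(d\tau)\le\exp(-N^{0.7})+\exp(N^{0.9})\sup_{\tau,\ \mu\text{ mild}}E_\mu F_\tau.$$
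The integral is restricted to $\|P_U\Phi\|\le C_0$, $\|x\|^2\le C_0N$ and $\gamma(x)^2\ge eN$.

*Proof:* Write $x=x^\circ+\xi$, where $x^\circ$ is the mean of $\pi^\circ$, so that $\|\xi[j]\|\le\rho$. For fixed $\tau$ put
$$W=V+\Phi^TU+\mathrm{span}\,x^\circ,\qquad\chi(x)=\Big(P_W\xi,\ \frac{\|\xi\|^2}{\rho\sqrt N}\Big).$$
Set $\vartheta=N^{-1/4}$, $\tilde\sigma^2=\sigma^2+4C_0^2\vartheta$ and $b=\rho/e$. Then $e^{-1/2}\le b\le CN^{1/20}$.

Let $x$ be in the restricted region, let $x'=x^\circ+\xi'$ have the same cells, and put $\Delta=\|\chi(x')-\chi(x)\|$. Then $\|P_U\Phi(x'-x)\|\le C_0\Delta$, and
$$\gamma(x')^2-\gamma(x)^2\le2\langle x^\circ-P_Vx,P_W(\xi'-\xi)\rangle+\|\xi'\|^2-\|\xi\|^2\le(2\gamma(x)+3\rho\sqrt N)\Delta.$$
Insert these bounds in (9), using $\log(1+t)\le t$ and $(a_1+a_2)^2/(s_1+s_2)\le a_1^2/s_1+a_2^2/s_2$. Since $\log(\tilde\sigma/\sigma)\le\sqrt N$, we obtain
$$\log\frac{\ell_\sigma(x)}{\ell_{\tilde\sigma}(x')}\le D\sqrt N+2C_0^2\vartheta b^2N+3b\sqrt N\Delta+\frac{\Delta^2}{8\vartheta}.\tag{13}$$

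Divide the range of $\chi$ into $N^{O(D)}$ pieces of diameter at most one. Fix a piece that meets the image of the restricted region, and a point $\chi_*$ in it. Let $\lambda=(h,h_0)\in W\times\mathbb R$ maximize
$$\langle\lambda,\chi_*\rangle-\log E_{\pi^\circ}\exp\langle\lambda,\chi\rangle-\vartheta\|\lambda\|^2/2.$$
The probability measure $\mu\propto\exp\langle\lambda,\chi\rangle\,\pi^\circ$ is a product measure, and $\chi_*-E_\mu\chi=\vartheta\lambda$. Independence of the blocks gives $E_\mu\|\chi-E_\mu\chi\|^2\le(\dim W+1)\rho^2$. Hence there is a set of $x'$ of $\mu$-measure at least $1/2$ on which, for every $x$ in the piece,
$$\|\chi(x)-\chi(x')-\vartheta\lambda\|=O(\log N).$$
For such pairs, (13) and Young's inequality give, with a constant $C_2\ge1$,
$$\log\frac{\ell_\sigma(x)\,(d\pi^\circ/d\mu)(x)}{\ell_{\tilde\sigma}(x')\,(d\pi^\circ/d\mu)(x')}\le-\frac{\vartheta\|\lambda\|^2}{2}+C_2\vartheta b^2N+N^{0.6}=:R.$$
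Here the ratio of the two densities contributes $-\vartheta\|\lambda\|^2+O(\|\lambda\|\log N)$. Integrating both points against $\mu$ shows that the piece contributes at most
$$2\exp(R)\,E_\mu F_\tau\int\ell_{\tilde\sigma}\,d\pi^\circ.\tag{14}$$

If $\|\lambda\|^2>4C_2b^2N$, then $R\le N^{0.6}-N^{3/4}$.

Otherwise $R=O(N^{0.85})$. In that case all but $\zeta M$ blocks have $\|h[j]\|\le Cb/\sqrt\zeta$, and $|h_0|\le Cb\sqrt N$. On these blocks the tilting exponent $\langle h[j],\xi[j]\rangle+h_0\|\xi[j]\|^2/(\rho\sqrt N)$ is $O(b\rho)=O(\rho^2/e)$. Thus $\mu$ is mild.

It remains to integrate the last factor of (14) over $\tau$. Weighting a Gaussian $G$ by $\varphi_{\tilde\sigma}(y-\Phi x')$ rescales its action on the direction of $P_V^\perp x'$ by
$$t=\tilde\sigma\big(\tilde\sigma^2+\gamma(x')^2/n\big)^{-1/2}.$$
Since $\|x'\|\le C\sqrt N$, we have $t\ge1/N$. Lemma 1 and (8) therefore give
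$$\ell_{\tilde\sigma}(x')\le N^{O(D)}\int\varphi_{\tilde\sigma}(y-\Phi x')\,Q_\tau(dG).$$
By (5), applied with prior $\pi^\circ$ and noise level $\tilde\sigma$, the integral on the right has total mass one under $\pi^\circ\otimes\Lambda$. Summing (14) over the pieces and using $N^{O(D)}=\exp(O(\log^3N))$ proves the lemma. ■

*Proof of Proposition 1:* Take $\zeta=\min\{(1-\delta)/30,\varepsilon/8\}$. We first choose the partition. The inequality $\mathrm{Var}\,Y\ge P(Y=0)EY^2$ shows that a cell containing the ball of radius $r$ about the origin has conditional covariance at least $(1-\varepsilon)\Gamma(r)I$.

In case (i), take one cell to be a ball of constant radius $r\ge1$ with probability at least $1-\zeta$ and $\Gamma(r)>0$. Put $\rho=2r$ and call this cell good.

In cases (ii) and (iii), take the grid of cubes of side $3c\sqrt e$ with one cube centered at the origin, and put $\rho=\sqrt e$. The cube averages of the density of $\nu$ converge to it in $L^1$ as the side tends to zero. So for small $c$, cubes of total $\nu$-measure at least $1-\zeta$ are noncentral and carry a conditional law close to uniform in total variation. On these the conditional covariance is at least $c'eI$. Call them good. In case (ii), call the central cube good as well.

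By Hoeffding's inequality, except with probability $\exp(-cN)$, the fraction of blocks in good cells is at least $1-2\zeta$ in cases (i) and (ii), and at least $\varepsilon-2\zeta$ in case (iii). Fix such cells and a mild tilt $\mu$, with covariance matrix $\Sigma$.

If $\Sigma\succeq vP$ for a coordinate projection $P$, then
$$E_\mu\|P_{\mathcal E}x\|^2\ge\mathrm{tr}(P_{\mathcal E}\Sigma)\ge v(\dim\mathcal E+\mathrm{rank}\,P-N).$$
A density bounded below by a factor preserves that factor of every variance. We may therefore let $P$ project onto the blocks that have good cells and satisfy the density bound. In the three cases, respectively, we may take
$$v=c\exp(-C/e),\qquad v=c\,\Gamma(c\sqrt e),\qquad v=ce.$$
For the subspaces of large dimension in Lemma 3, the bracket is at least $(1-\delta)N/5$ in cases (i) and (ii), and at least $\varepsilon N/2$ in case (iii). With suitable constants in the proposition, $E_\mu\|P_{\mathcal E}x\|^2\ge16e'N$.

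Talagrand's convex distance inequality [19] implies the following. A convex 1-Lipschitz function of independent blocks, each confined to a set of diameter $\rho$, deviates from its median by $t$ with probability at most $4\exp(-t^2/(4\rho^2))$. The median of $\|P_{\mathcal E}x\|$ is thus at least $3\sqrt{e'N}$, and
$$E_\mu F_\tau\le\exp(-N)+4\exp\big(-e'N/(4\rho^2)\big)\le\exp(-N^{0.94}).$$
Formula (5) and Lemmas 3 and 4 now give $P(\mathcal B)\le\exp(-\sqrt N)$. ■

### B. Proof of Theorem 3

For Version B, choose $\delta_0\in(\max\{\varepsilon,\delta_*\},\delta)$ and $|J_0|=\lfloor\delta_0N\rfloor$. For Version A, put $\delta_0=\delta$. For a set $I$ of blocks, $x_I$ denotes the restriction of $x$ to $I$.

**Lemma 5:** For every constant $e>0$, a bounded number of stages using only the rows $J_0$ gives $\mathrm{MSE}(z^0)\le e$ w.h.p.

*Proof:* Restrict the system to $J_0$ and rescale it to entry variance $1/|J_0|$. Apply Lipschitz maps $\eta_i:\mathbb R^d\to\mathbb R^d$ blockwise in the iteration
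$$v^{i+1}=\eta_i(v^i+\Phi^T\varrho^i),\qquad\varrho^i=y-\Phi v^i+b_i\varrho^{i-1},\qquad v^0=0,\quad\varrho^{-1}=0.$$
Here $b_i=E[\mathrm{div}\,\eta_{i-1}(X+t_{i-1}Z)]/(d\delta_0)$, and
$$t_0^2=\frac{E\|X\|^2}{d\delta_0},\qquad t_{i+1}^2=\frac{E\|\eta_i(X+t_iZ)-X\|^2}{d\delta_0}.$$
State evolution [20, Theorem 1 and Section 7] gives $\mathrm{MSE}(v^i)\to\delta_0t_i^2$ in probability for fixed $i$. Its hypotheses hold by the law of large numbers, because $\sigma\to0$ and every $t_i>0$. Lipschitz maps approximate the posterior mean in $L^2$, so we can arrange $t_{i+1}^2\le\frac{\delta_*+\delta_0}{2\delta_0}t_i^2$. ■

**Lemma 6:** There is $\zeta>0$ such that, w.h.p., the following holds for all $I$ with $|I\setminus T|\le\zeta M$. The submatrix of $\Phi$ on rows $J_0$ and blocks $I$ has smallest singular value at least $c$, and the least-squares fit $z$ satisfies
$$\|z-x\|^2\le C(\|x_{I^c}\|^2+\sigma^2N).$$

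*Proof:* An $m\times k$ standard Gaussian matrix has smallest singular value at least $\sqrt m-\sqrt k-t$, except with probability $2\exp(-t^2/2)$ [21]. Choose $\zeta<(\delta_0-\varepsilon)/4$ small, and take a union bound over the additions of at most $\zeta M$ blocks to $T$. The error bound follows from $\|\Phi\|\le C$ and $\|w\|\le2\sqrt n$. ■

**Lemma 7:** Let $G$ be a standard Gaussian matrix with $m$ rows, and let $w'$ be an independent standard Gaussian vector. For fixed $\Delta$ put
$$\xi=G\Delta+\sigma\sqrt n\,w',\qquad\omega^2=\|\Delta\|^2+n\sigma^2,\qquad f=G^T\xi/m-\Delta.$$

1) For a unit vector $v$ and $0<t\le m$, $P(|\langle v,f\rangle|>C\omega\sqrt{t/m})\le2\exp(-t)$.

2) One can write $f=(\|\xi\|/m)g+h$, with $g$ standard Gaussian and $E\|h\|^2\le6\omega^2/m$.

*Proof:* We may assume $\omega>0$. Part 1 is Bernstein's inequality [21] for an average of $m$ independent centered variables of subexponential norm at most $C\omega$.

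For part 2, conditioning on $\xi$ gives $G^T\xi=\|\xi\|^2\Delta/\omega^2+\|\xi\|g'$, where $g'\sim\mathcal N(0,I-\Delta\Delta^T/\omega^2)$. With an independent $g_0\sim\mathcal N(0,1)$, put $g=g'+g_0\Delta/\omega$. Then
$$h=\Big(\frac{\|\xi\|^2}{m\omega^2}-1\Big)\Delta-\frac{\|\xi\|g_0}{m\omega}\Delta,$$
and $\|\xi\|^2/\omega^2\sim\chi_m^2$ gives the bound. ■

*Proof of Theorem 3, part 1:* Put
$$\mathsf m(r)=r^{-2}E\big[\|X\|^21_{\{\|X\|\le2r\}}\big].$$
Then $\mathsf m(r)\to0$ as $r\to0$. Summing a geometric series inside the expectation shows that $\sum_s\mathsf m(r_s)\le6$ whenever $r_{s+1}\le r_s/2$.

Let $C_3$ be the constant determined below. Choose a small $\beta_0\le\min\{\zeta,1/3\}$ with $C_3\beta_0\log(1/\beta_0)\le1/4$. Choose $r_1$ so that $\mathsf m(r)\le\beta_0/10$ for $r\le r_1$, and define
$$\beta_s=\beta_{s-1}/2+5\mathsf m(r_s),\qquad r_{s+1}^2=C_3\beta_s\log(1/\beta_s)\,r_s^2.$$
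Then $2^{-s}\beta_0\le\beta_s\le\beta_0$, $r_{s+1}\le r_s/2$ and $\sum_{s\ge1}\beta_s\le61$. The arithmetic-geometric mean inequality and concavity of $\beta\log(1/\beta)$ give, for large $s$,
$$r_{s+1}^2\le r_1^2(C\log s/s)^s.\tag{15}$$
Stop after the first iteration with $\beta_sr_s^2\le1/N$. By (15) this takes $O(\log N/\log\log N)$ iterations, so every $\beta_s$ used is $N^{-o(1)}$.

We prove by induction that, w.h.p.,
$$\|(c^s-x)_B\|^2\le\beta_{s-1}r_s^2M/100\quad\text{whenever }|B|\le\beta_{s-1}M.\tag{16}$$
Lemma 5 provides the case $s=1$.

Assume (16), and let $B_0$ be the set of blocks whose error exceeds $r_s/2$. Applying (16) to subsets of $B_0$ gives $|B_0|\le\beta_{s-1}M/25$. By Hoeffding's inequality, the empirical version of $\mathsf m(r_s)$ is at most $\mathsf m(r_s)+\beta_{s-1}/100$ for all $s$ used, w.h.p.

Put $T_s=\{j:\|x[j]\|>r_s\}$. A block of $I_s\triangle T_s$ outside $B_0$ has norm between $r_s/2$ and $3r_s/2$. A block outside $I_s$ with norm above $2r_s$ lies in $B_0$, and its error is at least half its norm. It follows that
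$$|I_s\triangle T_s|\le\beta_sM,\qquad\|x_{I_s^c}\|^2\le\beta_sr_s^2M.\tag{17}$$

Suppose that the algorithm has not stopped. Condition on $x$, and fix any set $I$ satisfying (17). Let $c(I)$ be the vector that Steps 3 and 1 would produce from $I$. Put $\omega^2=\|x_{I^c}\|^2+n\sigma^2\le2\beta_sr_s^2M$, and condition also on the columns $\Phi_I$.

- On $I$, $c(I)-x=\Phi_I^+(\Phi_{I^c}x_{I^c}+\sigma w)$. If $\Phi_I$ obeys the bound of Lemma 6, this is Gaussian with covariance at most $(C\omega^2/N)$ times the identity.
- Off $I$, $c(I)-x$ is the vector $f$ of Lemma 7 with $m=n-d|I|$. To see this, use an orthonormal basis of the complement of the range of $\Phi_I$.

Thus, for a fixed unit $v$ and $t\le cN$, $|\langle v,c(I)-x\rangle|\le C\omega\sqrt{t/N}$ except with probability $4\exp(-t)$.

There are at most $\exp(C\beta_s\log(1/\beta_s)M)$ choices of $I$, of $B$ with $|B|\le\beta_sM$, and of $v$ in a $1/2$-net of the unit vectors supported on $B$. A union bound gives, simultaneously for all of them,
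$$\|(c(I)-x)_B\|^2\le C'\beta_s^2\log(1/\beta_s)r_s^2M.$$
The constant $C'$ does not depend on $\beta_0$. With $C_3=100C'$, this is (16) for $s+1$. Apart from the event of Lemma 6, each iteration fails with probability $\exp(-N^{1-o(1)})$. Lemma 6, (15) and (17) prove part 1, with the initial stages absorbed into $C$. ■

*Proof of Theorem 3, part 2:* Put $\psi(t)=t^{\alpha/2}$ under (P) and $\psi(t)=\exp(-1/t)$ under (S). Let $C_4$ be large and $\bar e_1$ a small constant. Define
$$t_s=C_4s^2\bar e_s,\qquad\bar e_{s+1}=\max\{t_s(\psi(t_s)+N^{-1/2}),\ e_{\min}\},\qquad e_{\min}=N^{-2-4/\alpha}.$$

We first count the steps until $\bar e_s=e_{\min}$. While $\psi(t_s)>N^{-1/2}$ and the floor has not been reached,
$$t_{s+1}\le2C_4(s+1)^2t_s\psi(t_s).$$
Under (P), the series $\sum_s\kappa^{-s}\log(2C_4(s+1)^2)$ converges, so $\log(1/t_s)\ge\kappa^s$ if $t_1$ is small. Under (S), induction gives $1/t_s\ge2C_4(s+1)^2$ and $1/t_{s+1}\ge\exp(1/t_s)$. This phase therefore lasts at most $S_N+O(1)$ steps. Afterwards $t_{s+1}\le N^{-1/3}t_s$ until the floor is reached, which takes $O(1)$ more steps. The sequence $\bar e_s$ thus obeys the claimed error bounds.

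It remains to show that $\mathrm{MSE}(z^{s-1})\le\bar e_s$. Lemma 5 gives the case $s=1$. The rows $J_s$ and their noise are independent of $(x,z^{s-1})$. Put $a_s=C_5s\sqrt{\bar e_s}$ with $C_5$ large. By Lemma 7, there is a standard Gaussian $g$, independent of $x$, such that
$$\|c^s[j]-x[j]\|\le a_s\|g[j]\|+\|h[j]\|\ \text{ for all }j,\qquad\|h\|\le a_s\log N,\tag{18}$$
except with probability $O(1/\log^2N)$.

Take $r_s=Ka_s$, where $K$ is a constant with $P(\|Z\|>K/2)\le\zeta/2$. A false alarm requires $\|g[j]\|>K/2$ or $\|h[j]\|>Ka_s/2$. Hence $|I_s\setminus T|\le\zeta M$, except with probability $O(1/N)$.

A missed block has $\|x[j]\|\le2a_s(K+\|g[j]\|)$ or $\|x[j]\|\le2\|h[j]\|$. Therefore
$$\|x_{I_s^c}\|^2\le a_s^2\sum_jY_j+4\|h\|^2,\qquad Y_j=a_s^{-2}\|x[j]\|^2\,1\{\|x[j]\|\le2a_s(K+\|g[j]\|)\}.$$
The $Y_j$ are i.i.d., and both $EY_j$ and $EY_j^2$ are at most $C\bar\psi$, where $\bar\psi=\psi(Ca_s^2)$. Under (P) this follows from $\nu(\|v\|\le r)\le Cr^\alpha$. Under (S) it follows from the Gaussian tail. Chebyshev's inequality gives $\sum_jY_j\le C(M\bar\psi+\log^2N)$, except with probability
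$$\frac{CM\bar\psi}{(M\bar\psi+\log^2N)^2}\le\frac{C}{\log^2N}.$$
For large $C_4$, Lemma 6 now gives $\mathrm{MSE}(z^s)\le\bar e_{s+1}$. The failure probabilities of the $O(\log\log N)$ iterations sum to $o(1)$.

When $\bar e_s=e_{\min}$, perform a last iteration with $r_s=N^{-1/2-2/\alpha}$. By (18), every block error is w.h.p. at most $2a_s\log N<r_s$. Every nonzero block has norm at least $cN^{-2/\alpha}>2r_s$ w.h.p., by a union bound under (P) and by definition under (S). Thus $I_s=T$, and Lemma 6 gives $\mathrm{MSE}(z^s)\le C\sigma^2$. ■

## References

1 D. L. Donoho, Y. Tsaig, I. Drori, and J. L. Starck, "Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

2 B. X. Huang and T. Zhou, "Recovery of block sparse signals by a block version of StOMP," *Signal Processing*, vol. 106, 2015.

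3 B. X. Huang and T. Zhou, "Efficient recovery of block sparse signals by an improved algorithm of Block-StOMP," *Acta Automatica Sinica*, vol. 43, no. 9, pp. 1607–1618, 2017.

4 D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, no. 3, 2009.

5 W. Dai and O. Milenkovic, "Subspace pursuit for compressive sensing signal reconstruction," *IEEE Trans. Inf. Theory*, vol. 55, no. 5, 2009.

6 S. Foucart, "Hard thresholding pursuit: An algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, no. 6, 2011.

7 J.-L. Bouchot, S. Foucart, and P. Hitczenko, "Hard thresholding pursuit algorithms: Number of iterations," *Appl. Comput. Harmon. Anal.*, vol. 41, no. 2, 2016.

8 I. Daubechies, R. DeVore, M. Fornasier, and C. S. Güntürk, "Iteratively reweighted least squares minimization for sparse recovery," *Commun. Pure Appl. Math.*, vol. 63, no. 1, 2010.

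9 K. A. Chandrasekher, A. Pananjady, and C. Thrampoulidis, "Sharp global convergence guarantees for iterative nonconvex optimization with random data," *Ann. Statist.*, vol. 51, no. 1, 2023.

10 M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," in *Proc. COLT*, 2020.

11 A. Montanari and Y. Wu, "Statistically optimal first order algorithms: A proof via orthogonalization," arXiv:2201.05101.

12 M. Celentano and A. Montanari, "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, vol. 50, no. 1, 2022.

13 M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," in *Proc. COLT*, 2020.

14 E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, vol. 325, 2014.

15 M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

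16 M. Simchowitz, A. El Alaoui, and B. Recht, "Tight query complexity lower bounds for PCA via finite sample deformed Wigner law," in *Proc. STOC*, 2018.

17 D. L. Donoho, I. Johnstone, and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," *IEEE Trans. Inf. Theory*, vol. 59, no. 6, 2013.

18 S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

19 M. Talagrand, "Concentration of measure and isoperimetric inequalities in product spaces," *Publ. Math. IHÉS*, vol. 81, 1995.

20 R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Inf. Inference*, vol. 9, no. 1, 2020; arXiv:1708.03950.

21 R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing: Theory and Applications*. Cambridge University Press, 2012.
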